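# Lateral Connections Cannot Create Hebbian Categories in a Convex Environment: a Moment Map Approach

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask whether fixed lateral connections can make a Hebbian network form categories when its inputs contain no clusters. The networks have nonlinear output units, symmetric lateral weights, and feedforward weights that learn with linear decay. Suppose that the input distribution is nonnegative, log-concave, and translation invariant (or, more generally, balanced about its mean direction). We prove that at every stable equilibrium each weight vector is a multiple of the mean pattern, whatever the number of units, the lateral weights and the transfer function. Nonnegativity can be replaced by confinement to a cone about the mean, and the critical half-angle is exactly $\arctan\sqrt2$. For two input lines with constant total activity we give a necessary and sufficient condition on the input density for some network to become selective. The results are applied to the soft competitive networks of Amari and Takeuchi.

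**Keywords—** Hebbian learning, Competitive learning, Selectivity, Symmetry breaking, Log-concave distributions, Stein kernels.

## 1. INTRODUCTION

Troyer (1996) found a Lyapunov function for Hebbian learning in networks whose nonlinear output units interact through fixed symmetric weights. His main example was the network of Amari and Takeuchi (1978), which uses inhibition to spread categories over the input patterns. The function has one term for the patterns and another for the lateral weights, and the second can be made as large as one likes. This suggests that suitable lateral weights could impose categories on patterns that have no clusters, for instance on patterns that fill a convex set. We ask whether they can.

For linear units the outcome is governed by the input correlation matrix. With multiplicative constraints the weights approach its principal eigenvector, so positively correlated inputs do not segregate (Miller & MacKay, 1994). Nonlinear competition escapes this conclusion. Piepenbrock and Obermayer (1999) and Dayan (2001) analyzed particular models, with normalized weights and localized stimuli, in which strong competition produces selectivity from positively correlated inputs. Lateral interactions can also drive symmetry breaking in constrained linear models (Fumarola, Hein & Miller, 2022). Each of these studies concerns a specified form of interaction. We know of no earlier result that excludes selectivity for all networks of Troyer's class at once.

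This paper proves such a result. It is similar in spirit to the theorem of Casten and Holland (1978) and Matano (1979) that a scalar reaction–diffusion equation with no-flux boundary conditions has no stable nonconstant equilibrium on a convex domain. Here the convex domain is the set of input patterns. The proof uses a different tool, the moment map of a log-concave distribution (Klartag, 2014; Fathi, 2019).

Section 2 fixes notation, and Section 3 gives an example in which categories do form. The main theorem is stated in Section 4, and its two ingredients are presented in Sections 5 and 6. Section 7 treats two input lines without assuming convexity. Section 8 considers learned thresholds and finite pattern sets. Proofs are collected in the Appendix.

## 2. MODEL AND NOTATION

A *network* consists of $N$ output units, a symmetric matrix $T$ of lateral weights, and a bounded $C^1$ transfer function $g$ with $g'>0$. Given an afferent input $a\in\mathbb R^N$, the activities obey

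$$\dot y=-y+Tg(y)+a. \tag{1}$$

Following Troyer, we assume that for each $a$ there is exactly one equilibrium $y$, and that the eigenvalues of the linearization there have negative real parts. The output $z=g(y)=F(a)$ is then a $C^1$ function of $a$. Its Jacobian is

$$J=(D^{-1}-T)^{-1},\qquad D=\operatorname{diag}g'(y_i).$$

Since $I-TD$ is similar to $D^{1/2}(D^{-1}-T)D^{1/2}$, the symmetric matrix $J$ is positive definite. Hence $F=\nabla\Phi$ for a convex function $\Phi$.

An *environment* is a probability distribution of patterns $x\in\mathbb R^d$ with finite second moment and nonzero mean. If the patterns are unbounded, we consider only networks with bounded $J$. The feedforward weights obey

$$\dot W=-W+\mathbb E[F(Wx)x^{\mathsf T}]. \tag{2}$$

This is gradient descent on

$$\mathcal E(W)=\tfrac12|W|^2-\mathbb E\,\Phi(Wx),$$

where $|W|$ is the Frobenius norm. The linearization of (2) is $-I+\mathcal H$, where $\mathcal H$ is the symmetric operator with quadratic form

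$$\langle V,\mathcal HV\rangle=\mathbb E[(Vx)^{\mathsf T}J(Wx)\,Vx]. \tag{3}$$

Let $\Lambda$ be the largest eigenvalue of $\mathcal H$. We call an equilibrium *stable* if $\Lambda\le1$. This includes every Lyapunov stable equilibrium and every local minimum of $\mathcal E$.

Let $u$ be the unit vector along $\mathbb Ex$, and put

$$s=u\cdot x,\qquad P=I-uu^{\mathsf T},\qquad U=WP.$$

We call $s$ the *intensity* of a pattern. The weights are *nonselective* if $U=0$, that is, if every row of $W$ is a multiple of the mean pattern. The network then responds identically to all patterns of the same intensity. Otherwise the weights are *selective*.

The conditional distribution of $x$ given $s$ is the *slice* $\mu_s$. Its mean is $su+b(s)$, where $b(s)=\mathbb E[Px\mid s]$. An environment is

- *nonnegative* if all components $x_m$ are nonnegative;
- *convex* if almost every slice is log-concave;
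- *balanced* if $b(s)=0$ almost surely.

Recall that a distribution is log-concave if it has a density $e^{-\Theta}$ on some affine subspace, with $\Theta$ convex and possibly infinite. Every log-concave environment is convex, including the uniform distribution on any convex body.

An environment is balanced if it is invariant under a transitive group of permutations of the input lines, such as the translations of a periodic input layer. For an example with all three properties, give the lines independent, identically distributed exponential or uniform activities, and blur the result with any nonnegative periodic filter.

## 3. AN EXAMPLE: TWO COMPETING CELLS

The Amari–Takeuchi network has $T_{ij}=-\lambda$ for all $i,j$. We take the logistic transfer function $g(y)=(1+e^{-\kappa y})^{-1}$ with gain $\kappa$. Let the patterns lie on a segment,

$$x=u+te,\qquad e\perp u,\quad |e|=1,\quad \mathbb Et=0. \tag{4}$$

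If $u=(1,1)/\sqrt2$ and $e=(1,-1)/\sqrt2$, the input lines can be regarded as two eyes. The patterns are then nonnegative exactly when $|t|\le1$.

**Proposition 1.** *Let $t$ be bounded and symmetrically distributed, with a continuous density $f$ near $0$. Put $\nu=\mathbb E\max(t,0)$ and suppose that*

$$\nu>f(0). \tag{5}$$

*Then for $N=2$, $\lambda=\frac12$ and all sufficiently large $\kappa$, the energy $\mathcal E$ has a selective local minimum. Its rows tend to $\frac12u\pm\nu e$ as $\kappa\to\infty$.*

In this state one cell detects the patterns with $t>0$ and the other detects those with $t<0$. If the boundary moves slightly, one cell gains patterns. Its weight vector lengthens, which moves the boundary further. Troyer (1996, Section 8) noted this advantage of large categories. Condition (5) says that too few patterns lie on the boundary for the process to run away.

For $t$ uniform on $[-R,R]$, condition (5) reads $R>\sqrt2$. In the two-eye model this requires negative activities. We will see that no other network does better.

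## 4. A NONSELECTIVITY THEOREM

For $\rho\ge2$, choose $\gamma$ so that the density proportional to $e^{-\gamma t}$ on $[-1,\rho-1]$ has mean zero. This mean decreases strictly with $\gamma$, is nonnegative at $\gamma=0$, and is negative at $\gamma=1$. Hence $0\le\gamma<1$, and

$$k(\rho)=\int_0^1te^{\gamma t}\,dt \tag{6}$$

satisfies $\frac12=k(2)\le k(\rho)<1$.

In a nonnegative environment $u_mx_m\le s$, and $x_m=0$ almost surely if $u_m=0$. So there is always a $\rho\ge2$ such that

$$x_m\le\rho\,su_m\quad\text{for all }m. \tag{7}$$

In a balanced environment, $\rho$ bounds the ratio of peak to mean activity at a given intensity.

**Theorem 1** (Nonselectivity Theorem). *Let the environment be nonnegative and convex.*

*(i) If it is balanced, then in every network every stable equilibrium is nonselective. More precisely, at every selective equilibrium the linearization of (2) has an eigenvalue of at least $1/k(\rho)-1>0$.*

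*(ii) If it is balanced, the patterns are bounded and $g$ is real analytic, then almost every initial weight matrix converges to a nonselective equilibrium.*

*(iii) If it is not balanced, there is a single unit, with $T=0$, whose only equilibrium is stable and selective.*

The bound in (i) does not involve $N$, $T$ or $g$. In a translation invariant environment, the conclusion is that $W_{im}$ does not depend on $m$. Localized receptive fields, orientation preferences and topographic maps are therefore all unstable.

Part (iii) shows that balance is exactly the condition needed. If any network can become selective in a nonnegative convex environment, then a single unit can do so without competition or multistability.

To prove (i) we use one perturbation for each input line. With $e_m$ the $m$th coordinate vector, let

$$V_m=(Ue_m)u^{\mathsf T}. \tag{8}$$

This adds the mean pattern to each weight vector, in proportion to that unit's preference for line $m$. It generalizes the boundary shift of Section 3. We show that at least one of these perturbations lowers the energy. Section 5 reduces this claim to an inequality that does not mention the network, and Section 6 establishes the inequality.

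## 5. RELATION TO PRINCIPAL COMPONENT ANALYSIS

For a distribution $\mu$ with mean $\bar x$, let $K(\mu)$ be the least constant such that

$$\int(x-\bar x)\cdot\nabla\phi\,d\mu\le K(\mu)\int\Delta\phi\,d\mu \tag{9}$$

for every convex $C^2$ function $\phi$ with bounded gradient.

**Theorem 2.** *Suppose that $K(\mu_s)\le\beta s^2$ almost surely. Then every equilibrium of every network satisfies*

$$(1-\beta\Lambda)|U|^2\le\mathbb E[z\cdot Ub(s)],\qquad z=F(Wx). \tag{10}$$

*In particular, $\Lambda\ge1/\beta$ at every selective equilibrium in a balanced environment.*

Linear networks correspond to quadratic $\phi$, for which the best constant in (9) is the largest eigenvalue of the covariance matrix. For balanced patterns of constant intensity, this eigenvalue is less than $s^2$ exactly when $u$ spans the principal eigenspace of $\mathbb E[xx^{\mathsf T}]$. Theorem 2 thus extends the linear criterion, with $K$ in place of the largest variance.

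For a Gaussian distribution, integration by parts shows that $K$ equals the largest variance. In general it can be much larger, because a nonlinear network can place its curvature where patterns are scarce. For a finite set of two or more patterns, $K=\infty$.

The constant is controlled under bounded changes of density. The left side of (9) equals

$$\tfrac12\iint(x-x')\cdot(\nabla\phi(x)-\nabla\phi(x'))\,d\mu(x)\,d\mu(x'),$$

and the integrand is nonnegative. As in Holley and Stroock (1987), it follows that $K(\mu')\le(B^2/A)K(\mu)$ whenever $0<A\le d\mu'/d\mu\le B$. Nonselectivity therefore persists in balanced environments whose slices are close enough to log-concave in this sense.

## 6. LOG-CONCAVE PATTERNS

**Theorem 3.** *Let $\mu$ be log-concave with mean $\bar x$.*

*(i) If $0\le x_m\le\rho\bar x_m$ on its support for all $m$, where $\rho\ge2$, then*

$$K(\mu)\le k(\rho)\max_{x\in\operatorname{supp}\mu}\bar x\cdot x.$$

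*(ii) If $|x-\bar x|\le R$ on its support, then $K(\mu)\le R^2/2$.*

On a balanced slice $\bar x\cdot x=s^2$, so part (i) supplies the hypothesis of Theorem 2 with $\beta=k(\rho)<1$.

The proof writes the left side of (9) as $\int\operatorname{tr}(\tau\nabla^2\phi)\,d\mu$ for a field $\tau(x)$ of positive definite matrices, called a Stein kernel. We use the kernel that Fathi (2019) constructed from the moment map. It must be bounded at every point, because the network decides where $\nabla^2\phi$ is large. Mean square estimates, such as those of Chen and Klartag (2026), do not suffice. The pointwise bound of Klartag (2014) gives $2(d-1)s^2$ on the regular simplex of patterns with intensity $s$, whereas we need less than $s^2$.

We compare each diagonal entry of $\tau$ with the kernel of a truncated exponential distribution. In its simplest form the comparison reads $\tau_{mm}(x)\le\bar x_mx_m$. Summing over $m$ gives $\operatorname{tr}\tau\le\bar x\cdot x$, with no dependence on the dimension.

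Part (ii) applies to patterns of either sign and gives a sharp threshold.

**Corollary 1** (Critical Angle). *Let the environment be convex and balanced, with $|Px|\le Rs$ almost surely. If $R<\sqrt2$, no network has a stable selective equilibrium. For every $R>\sqrt2$ and $d\ge2$, there is such an environment in which a two-unit Amari–Takeuchi network has one.*

The critical angle between the patterns and their mean is thus $\arctan\sqrt2\approx54.7^\circ$ in every dimension.

A small imbalance permits only a proportionally small selectivity, which no choice of lateral weights or gain can amplify beyond the following bound.

**Corollary 2.** *Let the environment be nonnegative and convex. Suppose that $x_m\le\rho\,\mathbb E[x_m\mid s]$ and $|b_m(s)|\le\varepsilon su_m$ for all $m$, where $\rho\ge2$ and $(1+\varepsilon)k(\rho)<1$. Then every stable equilibrium of every network with $g\ge0$ satisfies*

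$$|U|\le\frac{\varepsilon}{1-(1+\varepsilon)k(\rho)}\,|Wu|.$$

## 7. TWO INPUT LINES

For the patterns (4) with $d=2$ we can dispense with convexity. Suppose that $t$ has a positive continuous density $f$ on a bounded interval $(t_-,t_+)$. Its Stein kernel (Stein, 1986) is

$$\tau(t)=\frac1{f(t)}\int_t^{t_+}rf(r)\,dr.$$

**Theorem 4.** *No network has a stable selective equilibrium if and only if there is a positive semidefinite $2\times2$ matrix $Q$ of trace one such that*

$$\tau(t)\le(u+te)^{\mathsf T}Q\,(u+te)\quad\text{for all }t\in(t_-,t_+). \tag{11}$$

*If there is no such $Q$, a single unit with a suitable transfer function has an exponentially stable selective equilibrium.*

For example, let one eye's share of the total activity have the Beta$(\alpha,\alpha)$ distribution. Then $f\propto(1-t^2)^{\alpha-1}$ and $\tau=(1-t^2)/(2\alpha)$. If $\alpha\ge\frac12$, condition (11) holds with $Q=uu^{\mathsf T}$. If $\alpha<\frac12$, condition (5) holds. Within this family, ocular dominance is possible exactly when the inputs are more bimodal than the arcsine distribution, and two Amari–Takeuchi cells then suffice.

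## 8. SOFT COMPETITIVE LEARNING: THRESHOLDS AND SAMPLES

Category detecting cells are often given learned thresholds (Troyer, 1996, footnote 5):

$$a=Wx-\theta,\qquad\dot\theta=-\theta+c\,\mathbb Ez. \tag{12}$$

This subtracts $c$ from the inner product of every pair of patterns. Our estimates bound how much must be subtracted before categories can form. As before, an equilibrium is stable if no eigenvalue has positive real part.

**Corollary 3.** *Let the environment be nonnegative, convex and balanced, with $s\equiv1$ and $\rho$ as in (7). If $0\le c<1-k(\rho)$, every stable equilibrium of every network with thresholds (12) is nonselective. For $\rho=2$, the bound $\frac12$ on $c$ cannot be increased.*

Troyer's analysis takes the gain to infinity for a fixed finite set of patterns. The next result takes the limits in the other order.

**Corollary 4.** *Fix a network. Let a sequence of environments with uniformly bounded patterns converge weakly to a nonnegative, convex, balanced environment, and define $P$ from the limit. If $W_n$ is a stable equilibrium for the $n$th environment, then $W_nP\to0$.*

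The two orders give different answers. In (4), let $t$ take $n$ equally likely, equally spaced values from $-1$ to $1$, with $n$ even. The density near $0$ vanishes, so for each $n$ Proposition 1 gives two stable categories at high gain. At any fixed gain, Corollary 4 shows that their selectivity disappears as $n\to\infty$. These categories are held in place by the gap between neighboring patterns.

## 9. DISCUSSION

In a nonnegative, convex, balanced environment, lateral weights can determine which units are active and how they respond to intensity. They cannot make any unit prefer one pattern to another of the same intensity. The proof of Theorem 1(i) uses only that the output is the bounded gradient of a convex function of the afferent input. It therefore also covers fixed thresholds, transfer functions that differ between units, and softmax competition.

This gives a reason for mechanisms that are usually added to competitive models. Normalizing each cell's weights (Malsburg, 1973), letting weights decay only when the cell is active (Rumelhart & Zipser, 1985), and learning a threshold all oppose the perturbations (8). In the environments considered here, no symmetric lateral circuit satisfying the assumptions of Section 2 can substitute for them.

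Two questions remain. First, $k(\rho)\to1$ as $\rho\to\infty$, so the quantitative bounds are weak for patterns with high peaks. We do not know whether other perturbations give an instability rate independent of $\rho$. Second, we have an exact criterion for nonconvex environments only in the setting of Section 7.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $a,\ y,\ z$ | afferent input, activity, output |
| $b(s)$ | imbalance of a slice |
| $\mathcal E$ | energy of the learning dynamics |
| $F,\ J,\ \Phi$ | output map, its Jacobian, its convex potential |
| $g,\ \kappa$ | transfer function and gain |
| $K(\mu),\ k(\rho)$ | constants defined in (9) and (6) |
| $\Lambda$ | largest eigenvalue of the form (3) |
| $\mu_s$ | distribution of patterns with intensity $s$ |
| $T,\ \lambda$ | lateral weights, strength of uniform inhibition |
| $\tau$ | Stein kernel |
| $u,\ P$ | direction of the mean pattern, projection orthogonal to it |
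| $W,\ U$ | feedforward weights and their selective part |

## REFERENCES

Amari, S., & Takeuchi, A. (1978). Mathematical theory on formation of category detecting nerve cells. *Biological Cybernetics*, 29, 127–136.

Bakry, D., & Qian, Z. (2000). Some new results on eigenvectors via dimension, diameter, and Ricci curvature. *Advances in Mathematics*, 155, 98–153.

Berman, R. J., & Berndtsson, B. (2013). Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties. *Annales de la Faculté des Sciences de Toulouse*, 22, 649–711.

Casten, R. G., & Holland, C. J. (1978). Instability results for reaction diffusion equations with Neumann boundary conditions. *Journal of Differential Equations*, 27, 266–273.

Chen, Y., & Klartag, B. (2026). Digesting the proof of the sharp thin-shell inequality. arXiv:2607.23307.

Cordero-Erausquin, D., & Klartag, B. (2015). Moment measures. *Journal of Functional Analysis*, 268, 3834–3866.

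Dayan, P. (2001). Competition and arbors in ocular dominance. *Advances in Neural Information Processing Systems*, 13.

Fathi, M. (2019). Stein kernels and moment maps. *Annals of Probability*, 47, 2172–2185.

Fumarola, F., Hein, B., & Miller, K. D. (2022). Mechanisms for spontaneous symmetry breaking in developing visual cortex. *Physical Review X*, 12, 031024.

Holley, R., & Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46, 1159–1194.

Klartag, B. (2014). Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116 (pp. 231–260). Springer. arXiv:1309.2767.

Kröger, P. (1992). On the spectral gap for compact manifolds. *Journal of Differential Geometry*, 36, 315–330.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., & Recht, B. (2019). First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176, 311–337.

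Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 115–117.

Malsburg, C. von der (1973). Self-organization of orientation sensitive cells in the striate cortex. *Kybernetik*, 14, 85–100.

Matano, H. (1979). Asymptotic behavior and stability of solutions of semilinear diffusion equations. *Publications of the RIMS*, 15, 401–454.

Miller, K. D., & MacKay, D. J. C. (1994). The role of constraints in Hebbian learning. *Neural Computation*, 6, 100–126.

Piepenbrock, C., & Obermayer, K. (1999). The role of lateral cortical competition in ocular dominance development. *Advances in Neural Information Processing Systems*, 11.

Rumelhart, D. E., & Zipser, D. (1985). Feature discovery by competitive learning. *Cognitive Science*, 9, 75–112.

Stein, C. (1986). *Approximate Computation of Expectations*. Institute of Mathematical Statistics.

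Troyer, T. W. (1996). Feedforward Hebbian learning with nonlinear output units: a Lyapunov approach. *Neural Networks*, 9, 321–328.

## APPENDIX

### A1. Proof of Theorem 2

For fixed $s$, let $\phi_s(x)=\Phi(sWu+Ux)$. This function is convex and has bounded gradient. On the slice $u\cdot x=s$ we have $sWu+Ux=Wx$, so

$$\nabla\phi_s=U^{\mathsf T}z,\qquad\Delta\phi_s=\operatorname{tr}(U^{\mathsf T}JU),$$

where $J=J(Wx)$. At an equilibrium $W=\mathbb E[zx^{\mathsf T}]$. Take the inner product with $U$ and apply (9) on each slice:

$$\begin{aligned}|U|^2=\mathbb E[z\cdot Ux]&=\mathbb E[(x-su-b(s))\cdot\nabla\phi_s]+\mathbb E[z\cdot Ub(s)]\\&\le\beta\,\mathbb E[s^2\operatorname{tr}(U^{\mathsf T}JU)]+\mathbb E[z\cdot Ub(s)].\end{aligned}$$

The perturbations (8) satisfy $V_mx=sUe_m$ and $\sum_m|V_m|^2=|U|^2$. By (3),

$$\mathbb E[s^2\operatorname{tr}(U^{\mathsf T}JU)]=\sum_m\langle V_m,\mathcal HV_m\rangle\le\Lambda|U|^2.$$

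Together these give (10). ∎

### A2. A Comparison Lemma

Call a probability distribution *regular* if it has mean zero and density $e^{-\Theta}$ on a bounded open convex set $\Omega\subset\mathbb R^d$, where $\Theta$ is smooth and convex on a neighborhood of $\overline\Omega$. We use the following published result.

**Moment map theorem.** *If $\mu$ is regular, there is a smooth convex function $\psi$ on $\mathbb R^d$ such that $\nabla\psi$ is a diffeomorphism onto $\Omega$ and carries the probability measure $e^{-\psi(\zeta)}d\zeta$ to $\mu$. The Hessian of $\psi$ is positive definite and bounded, $\psi$ grows at least linearly at infinity, and*

$$\log\det\nabla^2\psi=\Theta(\nabla\psi)-\psi. \tag{A1}$$

See Berman and Berndtsson (2013) and Cordero-Erausquin and Klartag (2015) for existence and regularity. All of these statements appear in Sections 1 and 2 of Klartag (2014), whose Theorem 1.1 bounds the Hessian.

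Given $r_-<0<r_+$, choose $\gamma$ with $\int_{r_-}^{r_+}te^{-\gamma t}dt=0$, and set

$$G(r)=\int_r^{r_+}te^{\gamma(r-t)}dt.$$

This function vanishes at $r_\pm$ and is positive between them. It satisfies

$$G'=\gamma G-r,\qquad G''=\gamma G'-1,\qquad G'''=\gamma G''.$$

The last equation shows that $G''$ has constant sign, so $G$ is concave. The first two equations and concavity give

$$G'^2-GG''=G-rG'\ge G(0)>0. \tag{A2}$$

**Lemma.** *Let $\mu$ be regular and let $v$ be a unit vector with $r_-<v\cdot\xi<r_+$ for all $\xi\in\overline\Omega$. Then $\partial_v^2\psi\le G(\partial_v\psi)$ everywhere.*

The differential identities below are standard for (A1) (Klartag, 2014). The idea of comparing with a one-dimensional model comes from the eigenfunction estimates of Kröger (1992) and Bakry and Qian (2000).

*Proof.* Write $A=\nabla^2\psi$, $r=\partial_v\psi$ and $h=\partial_v^2\psi>0$. Define the elliptic operator

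$$\mathcal Lw=\operatorname{tr}(A^{-1}\nabla^2w)-\nabla\Theta(\nabla\psi)\cdot\nabla w.$$

Differentiating (A1) once along $v$ gives $\mathcal Lr=-r$. Differentiating again, with $M=\partial_vA$, gives

$$\mathcal Lh=-h+|A^{-1/2}MA^{-1/2}|^2+(Av)^{\mathsf T}\nabla^2\Theta(\nabla\psi)\,Av.$$

The last term is nonnegative. The Frobenius norm in the middle term is at least $|v^{\mathsf T}Mv|/v^{\mathsf T}Av=|\partial_vh|/h$. Hence

$$\mathcal Lh\ge-h+(\partial_vh/h)^2. \tag{A3}$$

Since $\nabla r=Av$, we also have

$$\mathcal L[G(r)]=-rG'(r)+hG''(r).$$

Finally, $\mathcal L\psi=d-\nabla\Theta(\nabla\psi)\cdot\nabla\psi$ is bounded.

The function $h$ is bounded, and $G(r)$ is bounded above and away from zero. Thus $C=\sup h/G(r)$ is finite and positive. We must show that $C\le1$.

Put $\chi=\psi-\min\psi$. For $\varepsilon>0$, the ratio $h/(G(r)+\varepsilon\chi)$ tends to zero at infinity. It therefore attains its maximum $C_\varepsilon$ at some point $\zeta_\varepsilon$, and $C_\varepsilon\uparrow C$ as $\varepsilon\downarrow0$. At $\zeta_\varepsilon$,

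$$C_\varepsilon(G+\varepsilon\chi)=h\le CG,$$

so $\varepsilon\chi(\zeta_\varepsilon)\to0$. The function $h-C_\varepsilon(G(r)+\varepsilon\chi)$ has a maximum at $\zeta_\varepsilon$. At that point, therefore,

$$\partial_vh=C_\varepsilon(G'h+\varepsilon r),\qquad\mathcal Lh\le C_\varepsilon(-rG'+hG''+\varepsilon\mathcal L\psi).$$

Pass to a subsequence along which $r(\zeta_\varepsilon)$ converges, and evaluate $G$ and its derivatives at the limit $r$. Then $h\to CG>0$ and $\partial_vh/h\to CG'$. By (A3),

$$-CG+C^2G'^2\le-CrG'+C^2GG''.$$

This says that $C(G'^2-GG'')\le G-rG'$. By (A2), $C\le1$. ∎

### A3. Proof of Theorem 3

Use the centered variable $\xi=x-\bar x$. In case (i), discard the coordinates with $\bar x_m=0$, which vanish on the support. Fix any $\eta>\max_{\operatorname{supp}\mu}\bar x\cdot\xi$, so that $\eta>0$, and let

$$\mathcal B=\{\xi:\ -\bar x_m\le\xi_m\le(\rho-1)\bar x_m\text{ for all }m,\ \ \bar x\cdot\xi\le\eta\}.$$

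In case (ii), let $\mathcal B$ be the closed ball of radius $R>0$ about $0$. In both cases $\mathcal B$ is compact and convex, contains the support, and has $0$ in its interior.

First consider any regular distribution $\mu'$ whose closed support lies in the interior of $\mathcal B$. Following Fathi (2019), integrate by parts:

$$\int\xi\cdot\nabla\phi\,d\mu'=\int\nabla\psi\cdot\nabla\phi(\nabla\psi)\,e^{-\psi}=\int\operatorname{tr}\big(\nabla^2\phi(\nabla\psi)\,\nabla^2\psi\big)e^{-\psi}.$$

There is no boundary term, because $\nabla\phi(\nabla\psi)$ is bounded and $e^{-\psi}$ decays exponentially. Since $\nabla^2\phi$ is positive semidefinite, $K(\mu')$ is at most the supremum of the largest eigenvalue of $\nabla^2\psi$.

In case (ii), apply the Lemma to each unit vector with $r_\pm=\pm R$. Here $G(r)=(R^2-r^2)/2$, so $K(\mu')\le R^2/2$.

In case (i), let $G$ correspond to the interval $[-1,\rho-1]$. Then

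$$G(0)=-\int_{-1}^0te^{-\gamma t}dt=k(\rho),\qquad G'(0)=\gamma k(\rho),$$

and concavity gives $G(r)\le k(\rho)(1+\gamma r)$. The function corresponding to $[-\bar x_m,(\rho-1)\bar x_m]$ is $\bar x_m^2G(r/\bar x_m)$. Apply the Lemma to each coordinate vector and sum. With $\xi=\nabla\psi$, and since $0\le\gamma<1$,

$$\Delta\psi\le k(\rho)(|\bar x|^2+\gamma\,\bar x\cdot\xi)\le k(\rho)(|\bar x|^2+\eta).$$

The largest eigenvalue is at most the trace, so $K(\mu')\le k(\rho)(|\bar x|^2+\eta)$.

It remains to approximate $\mu$. Shrink it toward $0$ by a factor $1-\delta$, and convolve it with a Gaussian of small variance. Restrict the result to the interior of $(1-\delta/2)\mathcal B$, normalize it, and translate its mean to $0$. These operations preserve log-concavity and produce a regular distribution.

As the variance tends to zero, so do the discarded mass and the translation. Letting $\delta\to0$ as well, we obtain regular distributions supported in the interior of $\mathcal B$ that converge weakly to $\mu$. For each $\phi$, both sides of (9) converge, so the bounds hold for $\mu$. In case (i), finally let $\eta$ decrease to $\max\bar x\cdot\xi$. ∎

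### A4. Proof of Theorem 1

(i) By (7) and Theorem 3(i), $K(\mu_s)\le k(\rho)s^2$. Theorem 2 then gives $\Lambda\ge1/k(\rho)$ at every selective equilibrium.

(ii) By the implicit function theorem $F$ is analytic. Since the patterns are bounded, so is their contribution to (2), and $\mathcal E$ is analytic. Every trajectory is bounded, and bounded trajectories of analytic gradient systems converge (Łojasiewicz, 1984).

For a $C^1$ diffeomorphism, the points whose orbits converge to fixed points with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). Apply this to the time-one map of (2). By (i), every selective equilibrium is such a fixed point.

(iii) Let $h$ be smooth and bounded, with bounded positive derivative. Choose $\varepsilon>0$ with $\varepsilon\sup h'\,\mathbb E|x|^2<1$. Put $g=g_0+\varepsilon h$, with the constant $g_0$ chosen so that $\mathbb E[g(s)s]=1$. The map $w\mapsto\mathbb E[g(w\cdot x)x]$ is a contraction. A single unit with this transfer function therefore has exactly one equilibrium, and it is stable.

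Suppose that this equilibrium is nonselective, say $w=w_0u$. Then $w_0=\mathbb E[g(w_0s)s]$, whose only solution is $w_0=1$. Since $\mathbb E[Px]=0$,

$$0=Pw=\varepsilon\,\mathbb E[h(s)b(s)].$$

Every smooth compactly supported function is a difference of two admissible functions $h$. So if the equilibrium were nonselective for every $h$, we would have $b=0$. ∎

### A5. Proof of Proposition 1

Let $S(z)=-z\log z-(1-z)\log(1-z)$. The network's potential is

$$\Phi_\kappa(a)=\max_{z\in[0,1]^2}\Big\{a\cdot z-\tfrac14(z_1+z_2)^2+\kappa^{-1}\big(S(z_1)+S(z_2)\big)\Big\},$$

because the first-order conditions of this strictly concave problem are the equilibrium equations of (1). As $\kappa\to\infty$, the energy converges uniformly to the energy $\mathcal E_\infty$ obtained by dropping $S$.

Let $W^*$ have rows $\frac12u\pm\nu e$. It suffices to show that $W^*$ is a strict local minimum of $\mathcal E_\infty$. Uniform convergence then places a local minimum of $\mathcal E$ inside any given small ball about $W^*$, for all large $\kappa$.

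For fixed $Z=z_1+z_2$, the maximum of $a\cdot z$ is piecewise linear in $Z$. Its slope is $\max a_i$ on $[0,1]$ and $\min a_i$ on $[1,2]$. Expanding about $Z=1$ gives

$$\Phi_\infty(a)=\max a_i-\tfrac14+\omega(a),\qquad0\le\omega(a)\le\operatorname{dist}\big(\tfrac12,[\min a_i,\max a_i]\big)^2.$$

At $W^*$ the afferent inputs are $\frac12\pm\nu t$. If $|W-W^*|=\varepsilon$, the distance above is $O(\varepsilon)$ and vanishes unless $|t|=O(\varepsilon)$. Hence $\mathbb E\,\omega(Wx)=O(\varepsilon^3)$.

Let $\sigma$ and $\delta$ be the sum and difference of the rows of $W$. Up to a constant and this remainder,

$$\mathcal E_\infty=\tfrac14|\sigma-u|^2+\tfrac14|\delta|^2-\tfrac12\mathbb E|\delta\cdot x|.$$

Put $\delta_0=\delta\cdot u$, $\delta_1=\delta\cdot e$ and $q(r)=\mathbb E|r+t|$. Near $W^*$ we have $\mathbb E|\delta\cdot x|=\delta_1q(\delta_0/\delta_1)$. The function $q$ is $C^2$ near $0$, with $q(0)=2\nu$, $q'(0)=0$ and $q''(0)=2f(0)$.

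It follows that $\sigma=u$, $\delta=2\nu e$ is a critical point. The Hessian there is diagonal, with entry $\frac12(1-f(0)/\nu)$ for $\delta_0$ and $\frac12$ for every other coordinate. By (5) it is positive definite. ∎

### A6. Proof of Theorem 4

Since $(\tau f)'=-tf$ and $\tau f\to0$ at both endpoints,

$$\mathbb E[t\,h(t)]=\mathbb E[\tau(t)h'(t)] \tag{A4}$$

for every $C^1$ function $h$ on $\mathbb R$.

Suppose that (11) holds. We first show that it is strict somewhere. We have $(\log\tau f)'=-t/\tau$, and $\log\tau f\to-\infty$ at both endpoints. If (11) were an identity, its right side would therefore vanish at both endpoints. Then $Q$ would annihilate two independent vectors, contradicting $\operatorname{tr}Q=1$.

Let $W$ be a selective equilibrium. Put $w=We\ne0$ and $h(t)=w\cdot F(Wu+tw)$, so that $h'=w^{\mathsf T}Jw>0$. The equilibrium equation and (A4) give $|w|^2=\mathbb E[\tau h']$. Taking $V=wv^{\mathsf T}$ in (3) gives

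$$\mathbb E[(v\cdot x)^2h']\le\Lambda|w|^2$$

for every unit vector $v$. Average over the eigenvectors of $Q$, weighted by its eigenvalues:

$$\Lambda|w|^2\ge\mathbb E[x^{\mathsf T}Qx\,h']>\mathbb E[\tau h']=|w|^2.$$

Thus $W$ is unstable.

Conversely, suppose that every $Q$ violates (11) at some point. The admissible matrices form a compact convex set, so finitely many points $t_j$ suffice for all of them. Write $x^j=u+t_je$. By the minimax theorem there are weights $\pi_j\ge0$ for which

$$\sum_j\pi_j\big(\tau(t_j)I-x^j(x^j)^{\mathsf T}\big)$$

is positive definite.

Let $h'$ be a sum of narrow smooth bumps of mass $\pi_j/f(t_j)$ at the points $t_j$, plus a small positive multiple of $e^{-t^2}$. Then $h$ is bounded, $h'>0$, and $\mathbb E[h'(\tau I-xx^{\mathsf T})]$ is positive definite. Scale $h$ so that $\mathbb E[\tau h']=1$.

Take one unit with $T=0$, transfer function $g(y)=h(y-\mathbb Eh)$ and weight vector $(\mathbb Eh)u+e$. Its output is $h(t)$, so (A4) shows that this weight vector is an equilibrium. The linearization is $-I+\mathbb E[h'xx^{\mathsf T}]$, which is negative definite. ∎

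### A7. Proofs of the Corollaries

*Corollary 1.* Theorem 3(ii) gives $K(\mu_s)\le R^2s^2/2$, and Theorem 2 applies. For $R>\sqrt2$, use Proposition 1 with $t$ uniform on $[-R,R]$. Here $\nu=R/4$ and $f(0)=1/(2R)$. ∎

*Corollary 2.* On each slice, nonnegativity gives $(su+b(s))\cdot x\le(1+\varepsilon)s^2$. By Theorem 3(i), we may take $\beta=(1+\varepsilon)k(\rho)$ in (10). Let $U_i$ be the $i$th row of $U$. Since $z_i\ge0$, $|b(s)|\le\varepsilon s$ and $\mathbb E[z_is]=(Wu)_i$,

$$\mathbb E[z\cdot Ub(s)]\le\varepsilon\sum_i|U_i|\,(Wu)_i\le\varepsilon|U|\,|Wu|.$$

The claim follows from (10) and $\Lambda\le1$. ∎

*Corollary 3.* For $c<1$, put

$$s'=\sqrt{1-c},\qquad x'=Px+s'u,\qquad W'=U+(Wu-\theta)u^{\mathsf T}/s'.$$

Then $W'x'=Wx-\theta$, and $W'$ obeys (2) with patterns $x'$. In the coordinates $(W',\theta)$ the linearization is triangular, and the additional eigenvalues all equal $-1$. So stability and selectivity can be read from $W'$.

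Translation does not change $K$, so the new environment has $K\le k(\rho)$. Theorem 2 applies with $\beta=k(\rho)/(1-c)$, which is less than one when $c<1-k(\rho)$.

For sharpness, take the two-eye environment with $t$ uniform on $[-1,1]$, for which $\rho=2$. If $\frac12<c<1$, the patterns $x'/s'$ are uniform on a segment of half-length $1/s'>\sqrt2$. Proposition 1 applies to them. Multiplying $\lambda$ by $s'^2$ and dividing $\kappa$ by $s'^2$ gives the required network for the patterns $x'$. ∎

*Corollary 4.* The matrices $W_n$ are bounded, because the outputs and patterns are. Along any subsequence with $W_n\to W$, the functions $F(W_nx)$ and $J(W_nx)$ converge uniformly on bounded sets. Hence $W$ is an equilibrium of the limiting environment with $\Lambda\le1$. Theorem 1 gives $WP=0$. ∎
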